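\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{thm}{section}
\newcommand{\tO}{\tilde O}

\begin{document}
\title{The Cost of Latency in Deterministic Parallel Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel selection algorithms spend time both on local computation and on waiting for messages to cross the network. We determine how these costs interact for deterministic comparison-based algorithms on one-port networks of $p$ processors holding $m=n/p$ keys apiece. On every bounded-degree network of diameter $D\ge p^{\varepsilon}$, with $\varepsilon>0$ fixed, the worst case complexity of selection is $\Theta(m\log\log p+\sqrt{mD\log p}+D)$. Up to factors polynomial in $\log\log p$, the complexity is $m+m^{4/5}\log^{2/5}p+\log p$ on the hypercube and $m+\sqrt m\log p$ on the shuffle-exchange network. These results hold for all $m\ge1$. Our algorithms use precomputed tables that depend only on the network and on $n$.
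\end{abstract}

\section{Introduction}
The Selection Problem asks for the $k^{th}$ smallest of $n$ keys. Coarse grained solutions, such as those of~\cite{Nowicki,SS99,Tiskin}, are customarily measured by their local computation and their number of communication rounds. Boxer~\cite{Boxer} objects that a round has no definite duration, since crossing a linear array of $p$ processors already takes $\Theta(p)$ time, and asks for the actual running time. He proposes an algorithm with optimal expected time for uniformly distributed keys when $n\ge p^w$, $w>2$. Under that restriction, the time needed to cross the network is negligible. We study the worst case with no restriction on $m=n/p$.

The closest earlier work is Plaxton's. He proved a lower bound of $\Omega(m\log\log p+\log p)$ for networks of low expansion, including meshes, the hypercube, and the shuffle-exchange network~\cite{PlaxLower}. He also gave a hypercube algorithm with running time $O(m\log\log p+\log^2p\log m)$ for $m\ge2$~\cite{PlaxUpper}. These bounds agree once $m\ge\log^2p$. Rajasekaran, Chen, and Yooseph~\cite{RCY} obtained $O(m\log\log p+T_s\log n)$ on networks that sort $p$ keys, broadcast, and compute prefixes in time $T_s$. For $m=1$, hypercubic networks can select in $O(\log p\log^*p)$ time~\cite{BFMPP}. In between, where computation and communication take comparable time, the published bounds known to us do not agree.

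We show that in this range the complexity exceeds the sum of Plaxton's bound and the diameter. For deterministic comparison-based algorithms in the one-port model of Section~\ref{model}, which allows precomputed tables, we prove the following.
\begin{itemize}
\item On the hypercube, the complexity is
\[ m+m^{4/5}\log^{2/5}p+\log p \]
up to a factor $(\log\log p)^{O(1)}$ (Theorem~\ref{cube}). For $n=p\log p$, the results above place the complexity between $\log^{1+o(1)}p$ and $\log^{2+o(1)}p$. It is $\log^{6/5+o(1)}p$.
\item On the shuffle-exchange network, it is $m+\sqrt m\log p$ up to such a factor (Theorem~\ref{SE}).
\item On every network of maximum degree $\Delta$ and diameter $D\ge\Delta p^\varepsilon$, with $\varepsilon>0$ fixed, it is
\[ \Theta\left(m\log\log p+\sqrt{mD\log p}+D\right) \]
(Theorem~\ref{long}). This covers all meshes of fixed dimension. In particular, under the usual coarse grained convention $n\ge p^2$, the unavoidable loss against perfect speedup can be as large as $\Theta(\sqrt{\log p})$.
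\end{itemize}

All of the lower bounds come from one adversary argument, which forces information to travel back and forth between two distant parts of the network. The hypercube algorithm cannot afford to cross the network in each of its rounds. Instead, most processors estimate global ranks from nearby data, in much less time than the diameter.

\section{Preliminaries}
\subsection{Model of Computation}
\label{model}
We use the multicomputer of~\cite{Boxer,DFR96}, without assuming $n\ge p^2$. The processors are the vertices of a connected graph. Each starts with $m$ of the $n=mp$ keys, which are distinct, and with the rank $k$. Each must finish with the $k^{th}$ smallest key. (If $p$ does not divide $n$, rounding $m$ changes our bounds by a constant factor.)

Computation is synchronous. In one step, a processor may compare two keys that it holds or perform one operation on words of $O(\log n)$ bits. It may then send one word or one key to a neighbor of its own choice. At most one message may be sent to any processor in a step. This is the {\em one-port} model.

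Keys can only be copied, sent, and compared. All algorithms are deterministic. Local memory is not restricted, and may hold tables that depend on the network and on $n$ but not on the input.

The answer may start in any processor, and every key must take part in a comparison. Hence the worst case time $T$ for finding the median on a network of diameter $D$ satisfies
\begin{equation}
\label{trivial}
T\ge D \quad\mbox{and}\quad T\ge m/2 .
\end{equation}

\subsection{Terminology and notation}
We write $\#X$ for the cardinality of $X$. For a set $S$ of processors, $\partial S$ is the set of processors outside $S$ that have a neighbor in $S$. The {\em expansion} of $S$ is $\#\partial S/\#S$. Logarithms are to base 2, and $\tO$ hides a factor $(\log\log p)^{O(1)}$. We assume throughout that $p$ is sufficiently large.

The hypercube $Q_d$ and the shuffle-exchange network both have vertex set $\{0,1\}^d$, so $d=\log p$. In $Q_d$, strings are adjacent if they differ in one bit. In the shuffle-exchange network, they are adjacent if they differ only in the last bit or by a cyclic shift of one place. The number of ones in $z$ is $|z|$.

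\subsection{Data movement operations}
A hypercube algorithm is {\em normal} if each step uses a single dimension and consecutive steps use equal or adjacent dimensions. The shuffle-exchange network executes a step of a normal algorithm in time proportional to the number of words per processor that the algorithm uses~\cite{Leighton}.

\begin{thm}
\label{ops}
{\rm \cite{CP93,Leighton,NS81}}
On $Q_b$, with $O(1)$ words per processor, normal algorithms perform each of the following in $O(b\log^2b)$ time: sorting, broadcasting, semigroup and prefix operations, and one step of a PRAM with $2^b$ processors and $O(2^b)$ memory cells. $\Box$
\end{thm}

We call these {\em subcube operations}. Disjoint subcubes can perform them simultaneously. Since $T_s=O(\log^2p)$, the bound of~\cite{RCY} quoted above gives the following.

\begin{thm}
\label{bigm}
{\rm \cite{RCY}}
If $m\ge\log^3p$, selection takes $O(m\log\log p)$ time on the hypercube and on the shuffle-exchange network. $\Box$
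\end{thm}

For a general network, number the processors in the preorder of a breadth-first spanning tree, and fix an integer $g\ge2$. Cut the list into {\em level $i$ groups} of $g^i$ consecutive processors, the last possibly shorter. The first member of a group is its {\em leader}.

\begin{lem}
\label{route}
In a network of maximum degree $\Delta$ and diameter $D$, all level $i-1$ leaders can send $w$ words apiece to their level $i$ leaders, or receive $w$ words from them, in $O(D+\Delta gw)$ time.
\end{lem}

\begin{proof}
Each word follows its path in the tree. The processors below a tree edge are consecutive, so at most two level $i$ groups use that edge. Thus at most $C=2\Delta gw$ of the paths contain any one processor.

Color the paths greedily, in increasing order of the depth of their highest vertices, so that intersecting paths get different colors. Any earlier path that meets the current path contains the highest vertex of the current path, so $C$ colors suffice. On the upward part of its path, a word of color $c$ leaves depth $j$ at step $c+D-j$. No processor then sends or receives two words in one step. The downward parts follow, scheduled symmetrically. The schedule is precomputed.
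\end{proof}

\subsection{Summaries}
\label{summaries}
We use a standard form of deterministic sampling~\cite{CY85,MP80}. An {\em $\eta$-summary} of a set $X$ of keys is a list of members of $X$, with positive integer weights of total $\#X$, that has the following property. For every key $x$, the weight $\hat r(x)$ of the entries that are at most $x$ is within $\eta\#X$ of $\#\{y\in X\mid y\le x\}$.

The union of $\eta$-summaries of disjoint sets is an $\eta$-summary of their union. A summary is {\em thinned} to at most $s$ entries as follows. Sort it, and for $i=1,\ldots,s$ keep the first entry at which $\hat r$ reaches $i\#X/s$. Pass the weight of every other entry to the next entry that is kept. This increases $\eta$ by at most $1/s$.

Suppose we seek the key of rank $k$ in a set $X$ of {\em live} keys and have a $\frac1{4q}$-summary of $X$, where $q\ge2$. The live keys with $|\hat r(x)-k|\le\#X/(4q)$ form an interval $[y,y')$ whose ends are entries of the summary or are infinite. The interval contains the answer and at most $\#X/q+1$ live keys. A {\em global round} consists of forming the summary, broadcasting $y$ and $y'$, discarding the live keys outside the interval, and subtracting from $k$ the number discarded below it. After $R$ global rounds,
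\begin{equation}
\label{live}
\#X\le n/q^R+2 .
\end{equation}

\section{Analysis of an arbitrary selection algorithm}
\subsection{A general lower bound}
The use of low expansion to confine keys is due to Plaxton~\cite{PlaxLower}. Answering comparisons by halving intervals is a standard device; see~\cite{BGLY}. Nested instances are used in~\cite{KLW} to force repeated crossings of a network whose bandwidth is too small. In the argument below, the crossings are forced by a shortage of local comparisons, and the adversary examines the computation in causal order, which need not be the order of time.

\begin{thm}
\label{lower}
Suppose a network has two families $\mathcal F_0,\mathcal F_1$, each consisting of $K\ge4$ pairwise disjoint nonempty sets of processors, such that
\begin{itemize}
\item every set has size between $s$ and $2s$ and expansion at most $\phi$; and
\item every set in $\mathcal F_0$ is at distance at least $\ell$ from every set in $\mathcal F_1$, where $\ell$ is a positive integer.
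\end{itemize}
Then the worst case time for finding the median is
\[ \Omega\left(\min\left\{m/\phi,\ \ m\log\log K+\sqrt{m\ell\log K}\right\}\right). \]
\end{thm}

\begin{proof}
Let an algorithm find the key of rank $k=\lceil n/2\rceil$ in $T$ steps, and let $t=\lceil T/m\rceil$. By~(\ref{trivial}), $T\le tm\le2T$ and $T\ge\ell$. If $t\phi>1/4$, then $T\ge m/(8\phi)$. If $\log K\le70t$, then $T\ge m\log K/140$, which together with $T\ge\ell$ gives the assertion. So assume $t\phi\le1/4$ and $\log K>70t$. Put
\[ q=2^{8t},\qquad R=32q,\qquad L=\lfloor\log_R(K/4)\rfloor,\qquad \tau=\ell+\lfloor m/(24q)\rfloor . \]
Then $L-1\ge(\log K)/(13t)-3\ge(\log K)/(30t)$. We will show that
\begin{equation}
\label{goal}
T>(L-1)\tau .
\end{equation}
Since $\tau\ge\ell$, this gives $T^2\ge m\ell\log K/60$. Since $\tau\ge m/(24q)$, it gives $720t^22^{8t}\ge\log K$, so $t=\Omega(\log\log K)$. Thus~(\ref{goal}) proves the theorem.

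\medskip\noindent
{\em The inputs.} Let $Z=\{1/q,2/q,\ldots,(q-1)/q\}$. To each word $u$ over $Z$ of length $i\le L$, assign a union $A_u$ of $R^{L-i}$ members of $\mathcal F_{i\bmod2}$, using no member twice. This is possible because $\sum_iq^iR^{L-i}\le2R^L\le K/2$. Each $A_u$ has expansion at most $\phi$.

Let $X_u$ be the set of keys that start in $A_u$. Let $Y_u$ be the union of the $X_w$ over all words $w$ that begin with $u$, including $u$ itself. For $u$ of length $i$ we have $\#X_u\ge msR^{L-i}$ and $\#Y_u\le4msR^{L-i}$. Since $p\ge2Ks$, it follows that
\begin{equation}
\label{sizes}
\#Y_\emptyset\le n/2,\qquad \#Y_{uz}\le\#X_u/(8q)\quad(z\in Z).
\end{equation}

Each key $x\in X_u$ will be given its own irrational position $\xi(x)\in(0,1)$. The keys of $Y_\emptyset$ are ordered lexicographically by the words $u\,\xi(x)$. Thus each $Y_u$ consists of consecutive keys, and $x\in X_u$ lies below $Y_{uz}$ exactly when $\xi(x)<z$. The keys outside $Y_\emptyset$ will be given a fixed order, each below or above all of $Y_\emptyset$.

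\medskip\noindent
{\em Answering comparisons.} The adversary keeps an open dyadic interval $I(x)$ that is to contain $\xi(x)$. Initially $I(x)=(0,1)$. An interval of length $2^{-j}$ has {\em depth} $j$. To {\em push $x$ off $z$} means, if $z\in I(x)$, to replace $I(x)$ by an open half that omits $z$. A comparison of distinct keys $x,y$ is answered as follows.
\begin{itemize}
\item Suppose $x,y\in X_u$ and their intervals meet. If the intervals are equal, give one half to each key. Otherwise, replace the larger interval by its half that is disjoint from the smaller.
\item If $x\in X_u$ and $y\in Y_{uz}$, push $x$ off $z$.
\end{itemize}
After this, and in all other cases, the outcome is determined. A comparison increases the depth of each of its two keys by at most 1.

An {\em event} $(P,j)$ is step $j\le T$ of processor $P$. Its predecessors are the events $(P',j-1)$ with $P'$ equal or adjacent to $P$. The adversary may run the events in any order in which each event follows its predecessors. For every choice of positions in the current intervals, the events run so far are exactly as in the execution of the algorithm on the resulting input.

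\medskip\noindent
{\em The stages.} At the start of stage $i$, for $i=0,\ldots,L-1$, the adversary has a word $u_i$ of length $i$. We write $A_i,X_i,Y_i$ for its sets. The stage produces an integer $r_i$ such that, for all positions still allowed, the median is the $r_i^{th}$ smallest key of $Y_i$.
\begin{enumerate}
\item Run all remaining events $(P,j)$ with $j+{\rm dist}(P,A_i)\le i\tau$. The predecessors of such an event satisfy the same inequality. For $i=0$ there are no such events.

\item Call a key of $X_i$ {\em confined} if no event run so far has sent a copy of it out of $A_i$. Each processor of $\partial A_i$ receives at most $T$ keys, so at most $T\phi\#A_i\le\#X_i/4$ keys are not confined.

The intervals of confined keys have been changed only by comparisons made in $A_i$, of which there are at most $T\#A_i\le t\#X_i$. Their depths therefore sum to at most $2t\#X_i$, and at most $\#X_i/4$ of them have depth $8t$ or more. There are fewer than $q$ intervals of depth less than $8t$. Hence one of these is the interval of every member of a set $B_i$ of confined keys with
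\begin{equation}
\label{block}
\#B_i\ge\#X_i/(2q).
\end{equation}
Let $z_i\in Z$ be its midpoint, and let $u_{i+1}=u_iz_i$. Push the keys of $X_i\setminus B_i$ off $z_i$. This determines the number $a_i$ of keys of $Y_i\setminus B_i$ that lie below $Y_{i+1}$. Put
\[ r_i=a_i+\lceil\#B_i/2\rceil, \]
and note that $1\le r_i\le\#Y_i$.

\item If $i=0$, place exactly $k-r_0$ of the outside keys below $Y_0$. This is possible by~(\ref{sizes}).

If $i>0$, let $b=\#B_{i-1}$. The events of $A_{i-1}$ that were run in this stage have times $j$ with $(i-1)\tau<j\le i\tau-\ell$. Each compares at most two keys and sends at most one. A key of $B_{i-1}$ that was involved in none of them has not been compared anywhere in this stage, because it was confined. So all but at most
\[ 3(\tau-\ell)\#A_{i-1}\le\#X_{i-1}/(8q)\le b/4 \]
keys of $B_{i-1}$ still have the interval with midpoint $z_{i-1}$, and can be pushed to either side. By~(\ref{sizes}) and~(\ref{block}), $1\le r_i\le b/4$, so $\lceil b/2\rceil-r_i$ lies between $b/4$ and $b/2$. Push the keys of $B_{i-1}$ off $z_{i-1}$ so that exactly this many lie below it. Now exactly $r_{i-1}-r_i$ keys of $Y_{i-1}$ lie below $Y_i$, so $r_i$ has the required property.
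\end{enumerate}

Suppose $T\le(L-1)\tau$. Then all events of $A_{L-1}$ were run before $B_{L-1}$ was chosen. Run all remaining events; none involves a key of $B_{L-1}$. If we place exactly $\lceil\#B_{L-1}/2\rceil-1$ of these keys below $z_{L-1}$, the median is the least key of $Y_L$. If we place all of them below, the median is not in $Y_L$. The algorithm gives the same output in both cases. This contradiction proves~(\ref{goal}).
\end{proof}

\subsection{Particular networks}

\begin{cor}
\label{lowlong}
Fix $\varepsilon>0$. On any network of diameter $D\ge p^\varepsilon$, finding the median requires $\Omega(m\log\log p+\sqrt{mD\log p}+D)$ time.
\end{cor}

\begin{proof}
Consider the $D+1$ breadth-first layers from one end of a diametral path. Any $2\lceil\log^2p\rceil+3$ consecutive layers contain a set of expansion at most $1/\log p$. Indeed, start with the middle layer and repeatedly add a layer on each side. If the size grew by a factor exceeding $1+1/\log p$ every time, it would pass $p$.

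Let $h=\lceil4/\varepsilon\rceil+1$ and $\ell=\lfloor D/(2h)\rfloor$. Take $h$ zones of $\ell$ consecutive layers each, separated by gaps of $\ell$ layers. Each zone contains $\Omega(D/\log^2p)$ disjoint sets of expansion at most $1/\log p$. Of these, $\Omega(D/\log^3p)$ have sizes in $[s,2s]$ for some power of two $s\le p$ depending on the zone.

Two of the $h$ zones have values with $s\le s'\le p^{\varepsilon/4}s$. In the first, merge the sets $s'/s$ at a time. We obtain two families as in Theorem~\ref{lower}, with $K\ge p^{\varepsilon/2}$ and $\phi=1/\log p$. So either $T=\Omega(m\log\log p+\sqrt{mD\log p})$ or $T=\Omega(m\log p)$. In both cases the assertion follows from $T\ge D$.
\end{proof}

\begin{cor}
\label{lowcube}
On $Q_d$, finding the median requires $\Omega(m\log d+m^{4/5}d^{2/5}+d)$ time.
\end{cor}

\begin{proof}
Let $h=2\lfloor d/4\rfloor$, and let $a$ be an integer with $d^{3/5}/21\le a\le d/20$. Let $B=\{x\in Q_h\mid |x|\le h/2-a\}$. For $i\ge h/2-2a$ we have $\binom hi\ge(1-8a/h)\binom h{i+1}$, and $8a/h\le8/9$. Hence each of the top $\lfloor h/a\rfloor\le a$ layers of $B$ has size $\Omega(\#\partial B)$, and $B$ has expansion $O(a/d)$.

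By Hoeffding's inequality, $B$ has density $\mu\le\exp(-2a^2/h)$. So $K=\lfloor1/(d\mu)\rfloor$ satisfies $\log K=\Omega(a^2/d)$. By averaging, we can choose $K$ translates of $B$ in turn, each meeting the union of the earlier ones in at most $K\mu\#B\le\#B/d$ points. Delete these points from the later translate. Deleting a point from a set adds at most that point to its boundary. We thus obtain disjoint sets $C_1,\ldots,C_K$ of expansion $O(a/d)$ and sizes in $[\#B/2,\#B]$.

Let $\mathcal F_0$ consist of the sets $B\times C_i\times Q_{d-2h}$. Define $\mathcal F_1$ likewise, with $B$ replaced by $\{x\mid|x|\ge h/2+a\}$. Expansions add under products, so Theorem~\ref{lower} applies with $\phi=O(a/d)$ and $\ell=2a$. It gives
\[ T=\Omega\left(\min\left\{md/a,\ \ m\log d+\sqrt{ma^3/d}\right\}\right). \]
The smallest admissible $a$ gives $T=\Omega(m\log d)$. If $m\le d^2$, then $a=\lfloor(md^3)^{1/5}/20\rfloor$ gives $T=\Omega(m^{4/5}d^{2/5})$. If $m>d^2$, then $m^{4/5}d^{2/5}<m$. Finally, $T\ge d$.
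\end{proof}

\begin{cor}
\label{lowSE}
On the shuffle-exchange network, finding the median requires $\Omega(m\log d+d\sqrt m)$ time.
\end{cor}

\begin{proof}
Let $g=\lfloor d/10\rfloor$. A {\em marker} is a string $0^{3g}1y1$ with $y\in\{0,1\}^{3g-2}$. Two occurrences of markers cannot overlap, and $d<12g$, so an address contains at most one occurrence. Its {\em offset} is the number of bits before it. If the offset lies in $[1,4g-1]$, every neighboring address contains the same marker, at an offset differing by at most 1.

For each marker, let the addresses that contain it at an offset in $[1,g]$ form a member of $\mathcal F_0$. Let those with an offset in $[2g,3g-1]$ form a member of $\mathcal F_1$. All these sets have the same size. Apply Theorem~\ref{lower} with $K=2^{3g-2}$, $\phi=2/g$, and $\ell=g$.
\end{proof}

\section{Selection algorithms with global rounds}
The two algorithms of this section invest about $mt$ time in advance so that each global round can reduce the number of live keys by a factor of $2^t$. Splitting the local keys into blocks in advance is an idea of~\cite{PlaxUpper,RCY}.

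\subsection{Networks of large diameter}

\begin{thm}
\label{long}
Fix $\varepsilon>0$. On any network of maximum degree $\Delta$ and diameter $D\ge\Delta p^\varepsilon$, and for every $m\ge1$, the worst case complexity of selection in the model of Section~\ref{model} is
\[ \Theta\left(m\log\log p+\sqrt{mD\log p}+D\right). \]
The implied constants depend only on $\varepsilon$.
\end{thm}

\begin{proof}
The lower bound is Corollary~\ref{lowlong}. For the upper bound, use the groups of Lemma~\ref{route} with $g=\lceil p^{\varepsilon/4}\rceil$. At level $h=\lceil4/\varepsilon\rceil$ there is a single group. Let
\[ t=\min\left\{\left\lceil\sqrt{(D\log p)/m}\right\rceil,\ \left\lceil(\varepsilon/4)\log p\right\rceil\right\}. \]
Put $q=2^t$, $R=\lceil(2\log p)/t\rceil$, and $s=4(h+1)q$. Let $B$ be the least power of two that is at least $sR$.
\begin{itemize}
\item By repeated median finding~\cite{Blum}, each processor splits its keys into $B$ blocks of nearly equal size, each block lying below the next, and records the block maxima. If $B\ge m$, it sorts its keys instead. This takes $O(m\log B)=O(mt+m\log\log p)$ time. The processor can now find the key of a given local rank, or the local rank of a given key, in $O(m/B+\log B)$ time.
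\item Perform $R$ global rounds, as follows.
\begin{enumerate}
\item The live keys of a processor occupy a range of local ranks. By $s$ queries, it forms a $(1/s)$-summary of them with at most $s$ entries. This takes $O(m/R+s\log B)=O(m/R+D)$ time.
\item At each of the $h$ levels, each leader gathers the summaries of its subgroups and thins their union to $s$ entries. By Lemma~\ref{route}, this takes $O(D+\Delta gs+gs\log p)=O(D)$ time. The final summary has error at most $(h+1)/s=1/(4q)$.
\item The new interval is broadcast, its ends are located by two local queries, and the discarded keys are counted. This takes $O(m/R+D)$ time.
\end{enumerate}
\item By~(\ref{live}), at most $m/p+2$ keys remain. Gather them by Lemma~\ref{route}, select sequentially, and broadcast the result. Since $\Delta g=O(D)$ and $D<p$, this takes $O(m+D)$ time.
\end{itemize}
The total is $O(m\log\log p+mt+RD)$. We have $mt\le m+\sqrt{mD\log p}$ and $RD=O(D+\sqrt{mD\log p})$, and the assertion follows.
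\end{proof}

\begin{cor}
On a linear array with $n\ge p^2$, the complexity of selection is $\Theta(\frac np\log\log p+\sqrt{n\log p})$. On a mesh of fixed dimension $a$ with equal sides, the least time attainable with any number $p\le n$ of processors is $\Theta((n\log n)^{1/(a+1)})$.
\end{cor}

\begin{proof}
The first assertion is the case $D=p-1$. On the mesh, $D=\Theta(p^{1/a})$, and taking $D=\Theta((n\log n)^{1/(a+1)})$ gives the upper bound. If $p\le n^{1/4}$, the lower bound follows from $T\ge m/2$. Otherwise $\log p=\Omega(\log n)$, and
\[ T^{a+1}\ge T^2D^{a-1}=\Omega(mD^a\log p)=\Omega(n\log n). \qedhere \]
\end{proof}

\subsection{The shuffle-exchange network}
A {\em region} of dimension $b$ is a subcube spanned by the lowest $b$ dimensions. The next lemma holds on both the hypercube and the shuffle-exchange network.

\begin{lem}
\label{cells}
Let $m\le d^3$, $t\ge1$, $q=2^t$, and $t+7\le b\le d$. After preprocessing that takes $\tO(mt)$ time, the following can be done in $\tO(b)$ time whenever each region of dimension $b$ is given an interval of its own. The region counts its keys below the interval, and forms a $\frac1{32q}$-summary, with at most $64q$ entries, of its keys in the interval.
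\end{lem}

\begin{proof}
A {\em cell} is a region of dimension $t+7$; it has $U=128q$ processors. Each cell sorts its keys by simulating a hypercube with $\lceil\log m\rceil$ additional high dimensions inside its processors, padding with dummy keys. By Theorem~\ref{ops}, this takes $\tO(mt)$ time. The key at position $i$ of the sorted order, counted from 0, ends in processor $i\bmod U$. These keys stay in place from now on.

Given the interval, a cell uses local binary searches and sums to find the range of positions, of length $w$ say, that lie in it. Let $\sigma$ be the least positive odd integer with $\sigma\ge w/U$. Take the last position of the range and every $\sigma^{th}$ position of the range before it. There are at most $U$ such positions. They lie in distinct processors, because $\sigma$ is odd and $U$ is a power of two.

Give each chosen key weight $\sigma$, except the lowest, which gets the remainder. The error in any rank is at most $\sigma-1$, which is $0$ if $w\le U$ and at most $2w/U$ otherwise. So the cell has a $\frac1{64q}$-summary with at most one entry per processor. The region thins the union of these to $64q$ entries. In all, we have used $O(1)$ subcube operations.
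\end{proof}

\begin{thm}
\label{SE}
On the shuffle-exchange network, for every $m\ge1$, the worst case complexity of selection in the model of Section~\ref{model} is $\Omega(m\log\log p+\sqrt m\log p)$ and $\tO(m+\sqrt m\log p)$.
\end{thm}

\begin{proof}
By Corollary~\ref{lowSE} and Theorem~\ref{bigm}, we need only an algorithm for $m\le d^3$. Apply Lemma~\ref{cells} with $b=d$ and $t=\min\{\lceil d/\sqrt m\rceil,d-7\}$. A global round then takes $\tO(d)$ time. After $\lceil(\log n)/t\rceil$ rounds at most three keys are live, and one more summary, being exact, lists them. The total time is $\tO(mt+d^2/t)=\tO(m+d\sqrt m)$.
\end{proof}

\section{Selection on the hypercube}
To match Corollary~\ref{lowcube}, we first discard all but about a fraction $2^{-j}$ of the keys, in rounds that take only $\tO(\sqrt{jd})$ time each. We then spread out the survivors and sort them.

\subsection{Useful facts from analysis on the hypercube}

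\begin{thm}
\label{approx}
{\rm \cite{BCWZ}}
For $1\le j\le d$, there is a real polynomial of degree $O(\sqrt{jd})$ that is within $2^{-j-1}$ of the indicator function of the origin at every point of $\{0,1\}^d$. $\Box$
\end{thm}

\begin{thm}
{\rm \cite{Talagrand}}
Let $A\subset Q_d$ have density $\mu\in(0,1)$. Let $h(x)$ be the number of neighbors of $x$ outside $A$ if $x\in A$, and $0$ otherwise. Then the mean of $\sqrt h$ is $\Omega\big(\mu(1-\mu)\sqrt{-\log(\mu(1-\mu))}\big)$. $\Box$
\end{thm}

Take $A$ to be the complement of a set $S$. Then $h\le d$, and $h$ vanishes outside $\partial S$. So there is an absolute constant $c_0\in(0,1]$ such that
\begin{equation}
\label{iso}
\#\partial S\ge c_0\sqrt{i/d}\;\#S \quad\mbox{whenever } \#S\le2^{d-i},\ i\ge1 .
\end{equation}

The next lemma says that most vertices can estimate a global distribution function by a signed combination of nearby ones. Approximating the averaging operator by a polynomial of low degree is a familiar idea in spectral graph theory~\cite{CFM}. The last part of the proof is the dyadic argument of Rademacher and Menshov.

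\begin{lem}
\label{kernel}
For $1\le j\le d$, there are powers of two $A\le N=2^{O(\sqrt{jd}\log d)}$ with the following property. For each $d'\le d$, there are points $z_1,\ldots,z_N\in Q_{d'}$ with $|z_i|=O(\sqrt{jd})$ and numbers $c_i\in\{0,\pm A/N\}$ such that, for every family $(G_v)_{v\in Q_{d'}}$ of nondecreasing functions from $\{0,\ldots,n\}$ to $[0,1]$, with mean $\overline G$,
\[ 2^{-d'}\sum_v\max_x\Big|\sum_{i=1}^Nc_iG_{v\oplus z_i}(x)-\overline G(x)\Big|^2\le4^{-j}(2+\log n)^2 . \]
\end{lem}

\begin{proof}
Restrict the polynomial of Theorem~\ref{approx} to $Q_{d'}$, and write it as $\sum_{|z|\le r}a_z(-1)^{y\cdot z}$, where $r=O(\sqrt{jd})$. Each $|a_z|$ is at most 2. Let $A$ be the least power of two that is at least $2(d+1)^r$, so that $\sum|a_z|\le A$. Let $N$ be the least power of two that is at least $16d\,4^jA^2$.

Choose $N$ pairs $(z_i,c_i)$ independently. Each equals $(z,{\rm sgn}(a_z)A/N)$ with probability $|a_z|/A$, and $(0,0)$ with the remaining probability. For fixed $y$, Hoeffding's inequality shows that $\sum_ic_i(-1)^{y\cdot z_i}$ differs from the polynomial by more than $2^{-j-1}$ with probability at most $2\exp(-2d)<2^{-d}$. Fix a choice for which this happens at no $y$.

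Let $\Lambda f(v)=\sum_ic_if(v\oplus z_i)-\overline f$, where $\overline f$ is the mean of $f$. The functions $v\mapsto(-1)^{y\cdot v}$ are an orthogonal basis of eigenvectors of $\Lambda$, with eigenvalues of absolute value at most $2^{-j}$. Hence $\|\Lambda f\|_2\le2^{-j}\|f\|_2$.

Put $G_v(-1)=0$. For a dyadic interval of integers $I=\{a,\ldots,b\}\subset\{0,\ldots,n\}$, let $f_I(v)=G_v(b)-G_v(a-1)\ge0$. Over the intervals of any one length, $\sum_If_I(v)\le1$, and so $\sum_If_I(v)^2\le1$. There are at most $2+\log n$ lengths, and each set $\{0,\ldots,x\}$ is a disjoint union of dyadic intervals of distinct lengths. By the Cauchy--Schwarz inequality, the term for $v$ in the assertion is at most $(2+\log n)\sum_I(\Lambda f_I(v))^2$. Averaging over $v$ completes the proof.
\end{proof}

\subsection{Discarding keys without global rounds}

\begin{thm}
\label{prune}
Let $m\le d^3$. Let $t\ge\log^2d$ and $L\ge1$ be integers with $j=Lt\le d/\log^3d$. In $\tO(mt+L\sqrt{jd}+d)$ time, all processors of $Q_d$ can learn an interval that contains the $k^{th}$ smallest key and at most $7n/2^j$ keys.
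\end{thm}

\begin{proof}
Take $N$ from Lemma~\ref{kernel}, applied with $2j$ in place of $j$. Let $q=2^t$ and
\[ b=t+7+\log N=O(\sqrt{jd}\log d), \]
so that $b<d$. The regions of dimension $b$ are indexed by $v\in Q_{d-b}$, and each consists of $N$ cells. Take the $z_i$ and $c_i$ for $d'=d-b$. Perform the preprocessing of Lemma~\ref{cells}.

For the analysis, identify each key with its rank in the whole input, and identify $-\infty$ with $0$. Let
\[ J(\rho)=\{x\in\{0,\ldots,n\}\mid|x-k|\le\rho n\}. \]
Each region $v$ keeps its own interval $I_v$, initially everything. A round proceeds as follows. In the first round $\rho=1$; the value $\rho'=\rho/q$ serves as $\rho$ in the next.
\begin{enumerate}
\item Region $v$ applies Lemma~\ref{cells} to $I_v$. It obtains the number $a_v$ of its keys below $I_v$ and a summary with weight function $\hat r_v$. These at most $128q$ records describe the nondecreasing function
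\[ G_v(x)=\frac{a_v+\hat r_v(x)}{m2^b}\in[0,1]. \]
This takes $\tO(b)$ time.
\item The region copies the records to each of its cells, at most one per processor, in $\tO(b)$ time. The copy in the $i^{th}$ cell then travels to region $v\oplus z_i$, crossing the required dimensions in increasing order. Corresponding processors of all regions use the same dimension at the same step, so there are no collisions. The travel takes $O(\sqrt{jd})$ time.
\item Region $v$ sorts the records it has received and computes signed prefix sums. It thereby obtains the step function
\[ H_v=\sum_ic_iG_{v\oplus z_i}. \]
It replaces $I_v$ by the smallest interval containing every $x$ with $|H_v(x)-k/n|\le2\rho'$, if there is such an $x$. This interval has the form $[y,y')$, where the ends are received keys or are infinite. This takes $\tO(b)$ time.
\end{enumerate}

Call an interval $I$ {\em $\rho$-good} if $J(\rho)\subset I\subset J(3\rho)$. Let $\eta=2^{-j}/4$. We claim that if all but a fraction $\eta$ of the intervals are $\rho$-good before one of the first $L$ rounds, then all but a fraction $\eta$ are $\rho'$-good after it. Note that $\eta\le\rho'/4$, and that $\rho n$ is a positive integer, so $\#J(3\rho)\le7\rho n$.

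Let $F_v(x)$ be the fraction of the keys of region $v$ that are at most $x$. The mean of $F_v(x)$ over $v$ is $x/n$. Let $x\in J(\rho)$. If $I_v$ is $\rho$-good, then $x\in I_v$, so $G_v(x)$ differs from $F_v(x)$ only by the error of the summary. The regions with $\rho$-good intervals summarize at most $7\rho n$ keys in all. Therefore,
\begin{equation}
\label{meanG}
|\overline G(x)-x/n|\le\frac{7\rho}{32q}+\eta\le\rho'/2\qquad\mbox{for }x\in J(\rho).
\end{equation}

By Lemma~\ref{kernel} and Markov's inequality, the fraction of regions with $\max_x|H_v(x)-\overline G(x)|>\eta$ is at most $2^{-4j}(2+\log n)^2/\eta^2$. This is at most $\eta$, since $j\ge\log^2d$ and $\log n\le2d$. Consider any other region $v$.
\begin{itemize}
\item For $x\in J(\rho)$, (\ref{meanG}) gives $|H_v(x)-x/n|\le\rho'$. So every member of $J(\rho')$ passes the test of step~3, and no member of $J(\rho)\setminus J(3\rho')$ does.
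\item For $x>k+\rho n$, the monotonicity of $\overline G$ and~(\ref{meanG}) give
\[ H_v(x)\ge\overline G(k+\rho n)-\eta\ge k/n+\rho-\rho'>k/n+2\rho', \]
so $x$ fails the test. The case $x<k-\rho n$ is symmetric.
\end{itemize}
Thus the new $I_v$ is $\rho'$-good, and the claim holds.

Initially every interval is $1$-good. So after $L$ rounds, more than half of the intervals are $2^{-j}$-good. Find the median of their left ends and the median of their right ends by sorting on the whole hypercube, and broadcast both, in $\tO(d)$ time. Each median lies weakly between the corresponding ends of two good intervals. The interval that the medians bound is therefore $2^{-j}$-good, which proves the theorem.
\end{proof}

\subsection{Spreading the remaining keys}
The surviving keys may fill a few processors completely. An arbitrary load of at most $m$ keys per processor can be balanced in $O(m\sqrt d+d^2)$ time~\cite{PlaxUpper}. Both terms are too large for us, and we reduce both when the load is sparse. Our procedure is a local balancing rule with an exponential potential, in the spirit of~\cite{Ghosh}. Its step~2 is the standard doubling method for fractional matchings; see~\cite{Fischer}.

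\begin{thm}
\label{spread}
Suppose each processor of $Q_d$ holds at most $m\le d^3$ keys, and there are at most $2^{d-j}$ keys in all, where $j\ge\log^2d$. In $\tO(m\sqrt{d/j}+d)$ time, the keys can be moved so that each processor holds at most one.
\end{thm}

\begin{proof}
Let $\pi$ be the least power of two that is at least $d^2$. A {\em bin} is a region of $U=\pi^3$ processors. A subcube operation in a bin takes $\tO(1)$ time. The bins form a hypercube $Q_{d'}$ with $d'=d-O(\log d)$. By devoting one processor to each dimension, a bin can exchange a word with all of its neighbors at once.

A bin keeps its keys in stacks laid out cyclically over its processors. Thus up to $U$ keys, one per processor, can be pushed or popped in $\tO(1)$ time. Setting this up takes $\tO(m)$ time.

Suppose each bin has at most $M$ keys, where $U<M\le mU$. We show how to replace $M$ by $M/2$ within the stated time. After $O(\log d)$ such halvings we have $M\le U$, which proves the theorem.

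Let $\theta=\lfloor M/(2\log d)\rfloor$, and declare all keys {\em active}. Let $x_v$ be the number of active keys in bin $v$. A {\em pass} with parameter $i$ starts with at most $2^{d'-i}$ active keys. It moves them, keeping every $x_v\le M$, until
\begin{equation}
\label{excess}
\sum_v\max\{x_v-\theta,0\}\le2^{d'-2i}.
\end{equation}
Each bin then makes $\min\{x_v,\theta\}$ of its keys inactive. We start with $i=\lceil j/2\rceil$ and double $i$ after each pass. After at most $\log d$ passes we have $i>d'$, so no key is active, and each bin holds at most $\theta\log d\le M/2$ keys. It remains to perform a pass in $\tO(m\sqrt{d/i}+d)$ time.

\medskip\noindent
{\em Description of a pass.} Let $\lambda=2i/\theta$ and $\phi=c_0\sqrt{i/d}$. Let $\Gamma=O(\log^2d)$ be the bound obtained in step~1 below. Let $\beta$ be the largest power of two that is at most $\phi/(1536\Gamma)$, and let $\delta=\beta/\lambda$. Since $M>d^6$, we have $\delta\ge d^4$. Repeat the following steps $\lceil\lambda M/\beta^2\rceil=\tO(d)$ times. We write each edge of $Q_{d'}$ as $uv$ with $x_u\ge x_v$.
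\begin{enumerate}
\item Ignore the edge $uv$ if $x_u-x_v<\delta$, or if $u$ or $v$ has a neighbor $u'$ with $\lambda(x_{u'}-x_u)>2\lceil\log d\rceil$. Give every other edge the {\em class}
\[ \left(\lfloor\lambda x_u\rfloor,\ \lfloor\log(x_u-x_v)\rfloor\right). \]
At any bin, the first coordinate is within $O(\log d)$ of $\lambda$ times the largest load of that bin and its neighbors. The second coordinate takes $O(\log d)$ values. So at most $\Gamma=O(\log^2d)$ classes occur at a bin.

\item Give each edge $e$ that is not ignored the value $y_e=2^{-\lceil\log d\rceil}$. A bin is {\em tight} for a class if the values of its edges of that class sum to more than $1/2$. Repeat $\lceil\log d\rceil$ times: double the value of every edge having no end that is tight for its class. Each class sum stays at most 1, and in the end every such edge has a tight end. Steps~1 and~2 take $\tO(1)$ time.

\item Along each such edge $e=uv$, move $\lfloor\delta y_e/\Gamma\rfloor\ge\delta y_e/(2\Gamma)$ keys from $u$ to $v$. A bin sends and receives at most $\delta$ keys in all. A sender has at least $\delta$ keys and a receiver has at most $M-\delta$, so the loads stay in $[0,M]$.

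To respect the one-port rule, divide every bin in the same way into $\pi^2$ {\em lanes} of $\pi$ processors. Index the lanes by pairs $(a,b)$ from the field with $\pi$ elements. Label the dimensions by distinct field elements, and fix an ordering of the field. Let $n_e=\lfloor\pi y_e/(4\Gamma)\rfloor\ge1$. An edge $e$ with label $\kappa$ requests lane $(a,b)$ if $a\kappa+b$ is among the first $n_e$ elements. It is granted the lane if no adjacent edge requests it. This is decided in $\tO(1)$ time, with one processor for each pair of a lane and a dimension.

The edge $e$ requests $\pi n_e$ lanes. An adjacent edge $e'$ has a different label, so it requests exactly $n_en_{e'}$ of these. The sum of the $n_{e'}$ is at most $\pi/2$. Hence $e$ is granted at least $\pi n_e/2$ lanes, which contain $\Omega(Uy_e/\Gamma)$ processors at each end. Its keys cross in $O(1+\delta/U)$ batches, each taking $\tO(1)$ time.
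\end{enumerate}
Since $\delta\lambda M/\beta^2=M/\beta$, the pass takes $\tO(d+M/(\beta U))=\tO(d+m\sqrt{d/i})$ time.

\medskip\noindent
{\em Proof of~(\ref{excess}).} Let $g_v=\exp(\lambda x_v)$ and $\Phi=\sum_vg_v$. Give the edge $e=uv$ the weight $w_e=g_u-g_v$. Let $W=\sum y_ew_e$, summed over the edges that are not ignored. We first show that
\begin{equation}
\label{progress}
W\ge\phi\Phi/384\qquad\mbox{if }\Phi\ge2^{d'+1}.
\end{equation}

Since $w_e=g_u(1-\exp(-\lambda(x_u-x_v)))$, weights within a class differ by a factor less than $2\exp(1)<6$. Let $h_v$ be the sum of
\begin{itemize}
\item $\beta g_v$;
\item $d^{-2}g_{u'}$ for each neighbor $u'$ of $v$; and
\item the largest weight in each class for which $v$ is tight.
\end{itemize}
Every edge satisfies $w_{uv}\le\max\{h_u,h_v\}$: the first two items cover the two kinds of ignored edges, and the third covers the rest. If $v$ is tight for a class, the largest weight in the class is at most $12\sum y_ew_e$, summed over the edges of that class at $v$. Hence
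\begin{equation}
\label{cover}
\sum_vh_v\le(\beta+1/d)\Phi+24W\le\phi\Phi/16+24W .
\end{equation}

For $\sigma>1$, let $S=\{v\mid g_v\ge\sigma\}$ and $Z=\{v\mid|g_v-\sigma|\le h_v\}$. Every edge leaving $S$ has an end in $Z$, so $\partial(S\setminus Z)\subset Z$. Each bin in $S$ has an active key, so $\#S\le2^{d'-i}$. By~(\ref{iso}) applied to $Q_{d'}$, we have $\#Z\ge\phi(\#S-\#Z)$, and so $\#Z\ge\phi\#S/2$. Integrating over $\sigma>1$ gives
\[ 2\sum_vh_v\ge\frac\phi2\,(\Phi-2^{d'})\ge\phi\Phi/4 \]
when $\Phi\ge2^{d'+1}$. Together with~(\ref{cover}), this proves~(\ref{progress}).

One iteration changes each $\lambda x_v$ by at most $\beta$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, the new potential is at most
\[ \Phi-\frac{\beta W}{2\Gamma}+\beta^2\Phi . \]
This is always at most $2\Phi$. By~(\ref{progress}) and the choice of $\beta$, it is at most $(1-\beta^2)\Phi$ when $\Phi\ge2^{d'+1}$. Initially $\Phi\le2^{d'}\exp(\lambda M)$. So $\Phi$ falls below $2^{d'+1}$ during the pass, and afterwards never exceeds $2^{d'+2}$. At the end of the pass,
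\[ \sum_v\max\{x_v-\theta,0\}\le\frac{\Phi\exp(-\lambda\theta)}{\lambda}\le4\theta\exp(-2i)\,2^{d'}\le2^{d'-2i}, \]
because $\theta=d^{O(1)}$ and $i\ge\frac12\log^2d$. This is~(\ref{excess}).
\end{proof}

\subsection{Algorithm}

\begin{thm}
\label{cube}
On the hypercube, for every $m\ge1$, the worst case complexity of selection in the model of Section~\ref{model} is
\[ \Omega\left(m\log\log p+m^{4/5}\log^{2/5}p+\log p\right)\quad\mbox{and}\quad\tO\left(m+m^{4/5}\log^{2/5}p+\log p\right). \]
\end{thm}

\begin{proof}
By Corollary~\ref{lowcube} and Theorem~\ref{bigm}, we need only an algorithm for $m\le d^3$. Let
\[ t=\left\lceil\max\{(d^2/m)^{1/5},\ \log^2d\}\right\rceil,\qquad L=\lceil d/t^3\rceil,\qquad j=Lt . \]
Then $j\ge\max\{t,d/t^2\}\ge d^{1/3}$ and $j\le d/t^2+t\le d/\log^3d$. Also, $mt=\tO(m+m^{4/5}d^{2/5})$.
\begin{itemize}
\item Apply Theorem~\ref{prune}, which takes $\tO(mt+L\sqrt{jd}+d)$ time. If $L=1$, then $L\sqrt{jd}\le d$. Otherwise $L\le2d/t^3$, and $L\sqrt{jd}\le3d^2/t^4\le3m^{4/5}d^{2/5}$.
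\item Discard the keys outside the resulting interval, and subtract from $k$ the number discarded below it. This takes $O(m)+\tO(d)$ time and leaves at most $7m2^{d-j}\le2^{d-j/2}$ keys.
\item Apply Theorem~\ref{spread} with $j/2$ in place of $j$. Since $\sqrt{d/j}\le t$, this takes $\tO(mt+d)$ time.
\item Sort the remaining keys and broadcast the one of rank $k$, in $\tO(d)$ time.
\end{itemize}
Adding these running times gives the assertion.
\end{proof}

\section{Further remarks}
We have found the complexity of deterministic comparison-based selection at every grain size in the one-port model. The bounds are tight to within a constant factor for bounded-degree networks of polynomial diameter, and to within a power of $\log\log p$ for the hypercube and the shuffle-exchange network. On the latter two networks, Plaxton's bound is not attainable when $\log p\le m\le\log^{2-\varepsilon}p$. Thus the threshold $m=\log^2p$ in his results is essentially forced.

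The lower bounds do not apply to randomized algorithms, to expected time on random inputs as in~\cite{Boxer}, or to algorithms that inspect the bits of the keys.

We have not removed the powers of $\log\log p$ from Theorems~\ref{SE} and~\ref{cube}, and for $m=1$ the upper bound of~\cite{BFMPP} is sharper than ours. The table of Lemma~\ref{kernel} occupies $O(1)$ words per processor, but we obtained it by a probabilistic argument. An explicit construction would be of interest.

\end{document}
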